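\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof That Independent Natural Policy Gradient Converges
in Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov Potential Games are a standard model for learning among agents whose
interests are partly aligned. Fox, McAleer, Overman and Panageas showed that in
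these games Independent Natural Policy Gradient with a small constant stepsize
converges in the last iterate to a Nash equilibrium. We give a short proof of
their theorem. A Bellman identity turns the potential into the value of a common
reward, and the inequality $e^x\ge 1+x$ then shows that the potential cannot
decrease at any state. No smoothness estimate or visitation distribution is
needed, and the proof allows a larger stepsize. Earlier proofs assume that the
fixed points of the dynamics are isolated. Under that assumption our proof is
entirely elementary, and a short application of the classical {\L}ojasiewicz
inequality removes it.
\end{abstract}

\section{Introduction}

When several reinforcement learning agents update their policies at once, an
update that would have helped one of them may be spoiled by the updates of the
others. Markov Potential Games (MPGs) \cite{LOPP} are a class of stochastic games
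in which this interference can be controlled. They come with a potential function
that records the gain of any agent who deviates alone. The difficulty in
analyzing independent learners is that they do not deviate alone.

Fox, McAleer, Overman and Panageas \cite{FMOP} studied Independent Natural Policy
Gradient (INPG) in this setting. Their Theorem~3.1 states that the policies
converge to an equilibrium whenever the stepsize satisfies
\begin{equation}\label{eq:oldstep}
\eta<\frac{(1-\gamma)^3}{27n^2A_{\max}^2M}.
\end{equation}
Here $n$ is the number of agents, $\gamma$ is the discount factor, $A_{\max}$ is
the largest number of actions of an agent, and $M\ge1$ is a distribution mismatch
coefficient. Their proof identifies INPG with natural gradient ascent on the
potential, and bounds the Hessian of the potential in a policy-dependent
Mahalanobis norm. Its last step \cite[Lemma~3.6]{FMOP} assumes that the fixed
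points are isolated, although the statement of the theorem does not.

The simplest analysis we know of is that of Zhang, Mei, Dai, Schuurmans and Li
\cite{ZMDSL}. It was sharpened by Sun et al.\ \cite{SLZKS} and by Alatur, Barakat
and He \cite{ABH}, with techniques that Cen, Chen and Chi \cite{CCC} used for
static games. This analysis assumes that the potential is the discounted sum of a
stage potential (\cite{SLZKS} also discusses an extension to the general
definition). It splits the joint update into hybrid policies, changing one agent
at a time, and controls the resulting errors through total variation and
Kullback--Leibler estimates. The convergence results in \cite{ZMDSL,SLZKS,ABH}
assume that every state is visited and that the fixed points are isolated.
Zhang et al.\ ask whether the second assumption can be dropped.

\paragraph{Our results.}
We prove the theorem of \cite{FMOP} as stated, with none of these additional
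assumptions and for a range of stepsizes that contains \eqref{eq:oldstep}. The
formal version is Theorem~\ref{thm:main}.

\begin{theorem}[Informal]
In every Markov Potential Game, INPG with a constant stepsize
$\eta<(1-\gamma)^2/(2n)$ converges from every initialization to a single
equilibrium policy.
\end{theorem}

\begin{remark}[The stepsize]
Some restriction on $\eta$ is necessary. With one state, INPG is the
Multiplicative Weights Update algorithm, which can cycle in two-agent congestion
games when the stepsize is large \cite{PPP}.
\end{remark}

\paragraph{Technical Overview.}
The simplification lies in two steps. The first is that the Bellman residual of
the potential at a state $s$ depends only on the mixed actions played at $s$, and
is affine in each of them. Hence the potential is automatically the value of a
common reward, and progress can be checked one state at a time. We derive this
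from the fact, noted in \cite{LOPP}, that the difference between the potential
and an agent's value does not depend on that agent's policy.

The second step treats all the updates together. The logarithm $L$ of the
likelihood ratio between the new and the old joint policy is a sum of one-agent
terms. After shifting the common reward to make it nonnegative, we may replace
$e^L$ by $1+L$, and no term involving the updates of two agents is left to
estimate. This adapts the convexity argument behind the Baum--Eagon inequality
and the Baum--Welch algorithm \cite{BE,BPSW}. Palaiopanos, Panageas and Piliouras
\cite{PPP} applied that inequality to the linear variant of multiplicative
weights in congestion games.

The remaining steps follow known patterns. To handle fixed points that are not
isolated, we take square roots of the probabilities, as in Akin's treatment of
replicator dynamics \cite{Akin}, and run the finite-length argument of
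{\L}ojasiewicz in the discrete form of Absil, Mahony and Andrews \cite{AMA}. For
related convergence arguments in static games see \cite{Benaim,HCM}, and for
Bregman proximal methods see \cite{CFS}. Finally, the limit is an equilibrium
because the weight of a profitable action would keep growing, as in
\cite{PPP,FMOP}.

\section{Preliminaries}

\paragraph{Markov Decision Process (MDP).}
The model is that of \cite{FMOP}. There are $n$ agents, a finite state space
$\cS$, and finite action sets $\cA_i$ with product $\cA$. If the joint action
$\ba=(a_i,\ba_{-i})\in\cA$ is played at state $s$, then agent $i$ receives
$r_i(s,\ba)\in[0,1]$ and the next state is drawn from $P(\cdot|s,\ba)$. The
discount factor is $\gamma\in[0,1)$. (For $\gamma=1$ no positive stepsize
satisfies \eqref{eq:oldstep}.) The initial state distribution will play no role.

\paragraph{Policies and Value Functions.}
A policy $\pi_i$ of agent $i$ assigns to each state $s$ a distribution
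$\pi_i(\cdot|s)$ on $\cA_i$. A joint policy $\pi=(\pi_1,\dots,\pi_n)$ plays $\ba$
with probability $\pi(\ba|s)=\prod_i\pi_i(a_i|s)$. We regard functions of the
state as vectors and compare them entrywise. For $h:\cS\times\cA\to\mathbb R$ put
\[
h^\pi(s)=\ex_{\ba\sim\pi(\cdot|s)}h(s,\ba),\qquad
P^\pi(s,s')=\ex_{\ba\sim\pi(\cdot|s)}P(s'|s,\ba).
\]
The matrix $G^\pi=(I-\gamma P^\pi)^{-1}=\sum_{k\ge0}(\gamma P^\pi)^k$ has entries
in $[0,\frac1{1-\gamma}]$, and $G^\pi w\ge w$ whenever $w\ge0$. The value of
agent $i$ is the vector $V_i^\pi=G^\pi r_i^\pi$, whose entries also lie in
$[0,\frac1{1-\gamma}]$. The advantage of an action $a\in\cA_i$ is
\[
A_i^\pi(s,a)=\ex_{\ba_{-i}\sim\pi_{-i}(\cdot|s)}
\Big[r_i(s,a,\ba_{-i})+\gamma\sum_{s'}P(s'|s,a,\ba_{-i})V_i^\pi(s')\Big]
-V_i^\pi(s).
\]
It is continuous in $\pi$. If $\sigma=(\sigma_i,\pi_{-i})$, then
$(I-\gamma P^\sigma)V_i^\sigma=r_i^\sigma$ gives
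\begin{equation}\label{eq:pd}
\big[(I-\gamma P^\sigma)(V_i^\sigma-V_i^\pi)\big](s)
=\sum_{a\in\cA_i}\sigma_i(a|s)A_i^\pi(s,a),
\end{equation}
which is the performance difference identity of Kakade and Langford \cite{KL}.
Taking $\sigma=\pi$ shows that $A_i^\pi(s,\cdot)$ has mean zero under
$\pi_i(\cdot|s)$.

\begin{definition}[Equilibrium policy]
A joint policy $\pi$ is an \emph{equilibrium policy} if
$V_i^{(\sigma_i,\pi_{-i})}(s)\le V_i^\pi(s)$ for every agent $i$, policy
$\sigma_i$ and state $s$.
\end{definition}

\paragraph{Markov Potential Games.}
We use the general definition, which puts no structural or regularity condition
on the potential.

\begin{definition}[Markov Potential Game \cite{LOPP,FMOP}]\label{def:mpg}
The game is an \emph{MPG} if one can assign a vector $\Phi^\pi\in\mathbb R^{\cS}$
to each joint policy $\pi$ so that, for every agent $i$,
\begin{equation}\label{eq:potential}
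\Phi^\sigma-\Phi^\pi=V_i^\sigma-V_i^\pi
\qquad\text{whenever }\sigma_{-i}=\pi_{-i}.
\end{equation}
\end{definition}

\subsection{Natural Policy Gradient}

\paragraph{Independent Natural Policy Gradient (INPG).}
Agent $i$ holds real parameters $\theta_{i,s,a}$ and plays the softmax policy
$\pi_i(a|s)\propto\exp(\theta_{i,s,a})$. Write $\beta=\eta/(1-\gamma)$. The
dynamics in the theorem of \cite{FMOP} are
\begin{equation}\label{eq:inpg}\tag{INPG}
\theta^{(t+1)}_{i,s,a}=\theta^{(t)}_{i,s,a}+\beta A_i^{\pi^{(t)}}(s,a),
\end{equation}
the closed form of the natural gradient step from \cite{AKLM}. Thus every
$\pi^{(t)}$ has full support, and one step replaces $\pi=\pi^{(t)}$ by
$\pi^+=\pi^{(t+1)}$, where
\begin{equation}\label{eq:mwu}\tag{MWU}
\pi_i^+(a|s)=\pi_i(a|s)\,\frac{e^{\beta A_i^\pi(s,a)}}{Z_{i,s}},
\qquad Z_{i,s}=\sum_{b\in\cA_i}\pi_i(b|s)e^{\beta A_i^\pi(s,b)}.
\end{equation}

\subsection{The {\L}ojasiewicz inequality}

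We quote one classical theorem. It is needed only when the fixed points of
\eqref{eq:mwu} are not isolated.

\begin{theorem}[{\L}ojasiewicz \cite{Loj}; see also \cite{AMA}]\label{thm:loj}
Let $g$ be real analytic on an open set $U\subseteq\mathbb R^m$. For every
$\bar x\in U$ there are $\alpha\in(0,1)$ and $C>0$ such that
$|g(x)-g(\bar x)|^\alpha\le C\norm{\nabla g(x)}_2$ on an open neighborhood of
$\bar x$.
\end{theorem}

Consequently, if a sequence $x^{(t)}$ stays in a compact subset of $U$ and
$g(x^{(t)})\to\ell$, then there are $\alpha\in(0,1)$ and $C>0$ with
\begin{equation}\label{eq:loj}
|g(x^{(t)})-\ell|^\alpha\le C\,\|\nabla g(x^{(t)})\|_2
\qquad\text{for all large }t.
\end{equation}
Indeed, $g=\ell$ on the compact set of limit points of the sequence. Cover this
set by finitely many of the neighborhoods above, and take the largest $\alpha$
and $C$. For large $t$, the point $x^{(t)}$ lies in one of these neighborhoods
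and $|g(x^{(t)})-\ell|\le1$.

\section{Convergence results}

\begin{theorem}\label{thm:main}
In a Markov Potential Game, let all agents follow \eqref{eq:inpg} from arbitrary
initial parameters, with stepsize $0<\eta<\frac{(1-\gamma)^2}{2n}$. Then
$\lim_{t\to\infty}\pi^{(t)}$ exists and is an equilibrium policy. In particular,
this holds for every positive stepsize satisfying \eqref{eq:oldstep}.
\end{theorem}

Put $K=2n/(1-\gamma)$. The condition on the stepsize says that $\beta K<1$, so
the constant $c=\beta(1-\beta K)$ is positive. We begin by expressing the change
in potential under a simultaneous deviation as the value of a single reward.

\begin{lemma}[A common reward]\label{lem:reward}
Fix a joint policy $\pi$. There is a function $B:\cS\times\cA\to[-K,K]$ such
that, for every joint policy $\sigma$ and all $i$, $s$ and $a\in\cA_i$,
\[
\Phi^\sigma-\Phi^\pi=G^\sigma B^\sigma
\qquad\text{and}\qquad
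\ex_{\ba_{-i}\sim\pi_{-i}(\cdot|s)}B(s,a,\ba_{-i})=A_i^\pi(s,a).
\]
\end{lemma}

\begin{proof}
Identify each action with the policy that plays it at every state, and define
\[
F(\sigma)=(I-\gamma P^\sigma)(\Phi^\sigma-\Phi^\pi),
\qquad B(s,\ba)=F(\ba)(s).
\]
Applying \eqref{eq:potential} once for each agent gives
$\norm{\Phi^\sigma-\Phi^\pi}_\infty\le n/(1-\gamma)$, so $|B|\le K$.

Fix $i$ and $\sigma_{-i}$. By \eqref{eq:potential}, the vector
$W=\Phi^\sigma-V_i^\sigma-\Phi^\pi$ does not depend on $\sigma_i$, and
\[
F(\sigma)=r_i^\sigma+W-\gamma P^\sigma W.
\]
Entry $s$ of the right side depends on $\sigma_i$ only through
$\sigma_i(\cdot|s)$, and is affine in it. Hence
$F(\sigma)(s)=\sum_a\sigma_i(a|s)\,F(a,\sigma_{-i})(s)$. Using this for
$i=1,\dots,n$ in turn gives $F(\sigma)=B^\sigma$, which is the first identity.
For the second, take $\sigma=(a,\pi_{-i})$. Then
$B^\sigma(s)=F(\sigma)(s)=A_i^\pi(s,a)$ by \eqref{eq:potential} and
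\eqref{eq:pd}.
\end{proof}

Next we show that the potential is non-decreasing at every state. Both the gain
and the length of a step are controlled by
\[
u^\pi(s)=\sum_{i=1}^n\sum_{a\in\cA_i}\pi_i(a|s)\,A_i^\pi(s,a)^2 .
\]

\begin{lemma}[One step]\label{lem:step}
If $\pi^+$ is obtained from $\pi$ by \eqref{eq:mwu}, then for all $s$ and $i$,
\[
\Phi^{\pi^+}(s)-\Phi^\pi(s)\ge c\,u^\pi(s)
\qquad\text{and}\qquad
\norm{\pi_i^+(\cdot|s)-\pi_i(\cdot|s)}_1\le4\beta\sqrt{u^\pi(s)}.
\]
\end{lemma}

\begin{proof}
Fix $s$, draw $\ba\sim\pi(\cdot|s)$, and put $Y=B(s,\ba)$ and
$X_i=A_i^\pi(s,a_i)$. By Lemma~\ref{lem:reward}, $|Y|\le K$ and
$\ex[Y\mid a_i]=X_i$. In particular $\ex Y=\ex X_i=0$ and $|\beta X_i|\le1$.
Since $1+x\le e^x\le1+x+x^2$ on $[-1,1]$, the normalizer
$Z_{i,s}=\ex e^{\beta X_i}$ satisfies
\[
0\le\log Z_{i,s}\le\beta^2\ex X_i^2 .
\]
The likelihood ratio $\pi^+(\ba|s)/\pi(\ba|s)$ equals $e^L$, where
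$L=\sum_i(\beta X_i-\log Z_{i,s})$. Because $Y+K\ge0$ and $e^L\ge1+L$,
\begin{align*}
B^{\pi^+}(s)=\ex\big[(Y+K)e^L\big]-K
&\ge\ex\big[(Y+K)L\big]\\
&=\sum_i\big(\beta\ex X_i^2-K\log Z_{i,s}\big)\ \ge\ c\,u^\pi(s).
\end{align*}
This holds at every state, so $B^{\pi^+}\ge0$ and
$\Phi^{\pi^+}-\Phi^\pi=G^{\pi^+}B^{\pi^+}\ge B^{\pi^+}\ge c\,u^\pi$.
For the second bound, use $Z_{i,s}\ge1$ to get
\[
\norm{\pi_i^+(\cdot|s)-\pi_i(\cdot|s)}_1
\le\ex\big|e^{\beta X_i}-Z_{i,s}\big|
\le2\ex\big|e^{\beta X_i}-1\big|
\le4\beta\ex|X_i|\le4\beta\sqrt{u^\pi(s)}.\qedhere
\]
\end{proof}

Set $f(\pi)=\sum_s\Phi^\pi(s)$ and
$v_t=\big(\sum_su^{\pi^{(t)}}(s)\big)^{1/2}$. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:two}
f(\pi^{(t+1)})-f(\pi^{(t)})\ge c\,v_t^2,
\qquad
\|\pi^{(t+1)}-\pi^{(t)}\|_\infty\le4\beta v_t .
\end{equation}
The function $f$ is bounded by Lemma~\ref{lem:reward}. So $f(\pi^{(t)})$
increases to a finite limit $\ell$, and $v_t\to0$.

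\begin{remark}[Isolated fixed points]\label{rem:isolated}
Under the assumption made in earlier proofs, convergence of $\pi^{(t)}$ is now
immediate. Every limit point $\pi$ has $u^\pi=0$ and is therefore a fixed point
of \eqref{eq:mwu}. The limit points of a bounded sequence whose steps tend to
zero form a connected set. If the fixed points are isolated, that set is a single
point, and the next lemma can be skipped.
\end{remark}

\begin{lemma}[Convergence of the policies]\label{lem:converge}
We have $\sum_tv_t<\infty$, and $\pi^{(t)}$ converges.
\end{lemma}

\begin{proof}
Let $U$ be the open set of real arrays $x=(x_{i,s,a})$ in which no block
$x_{i,s,\cdot}$ is the zero vector. Such an array defines a policy
$\pi_i(a|s)=x_{i,s,a}^2/\sum_bx_{i,s,b}^2$. Let $g(x)$ be the value of $f$ at
this policy. By Lemma~\ref{lem:reward}, with any fixed base policy, and Cramer's
rule, $g$ is a rational function without poles in $U$. Hence it is analytic. The
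entrywise square roots $x^{(t)}=\sqrt{\pi^{(t)}}$ lie in a product of unit
spheres, which is a compact subset of $U$, and $g(x^{(t)})=f(\pi^{(t)})$.

Take $x=x^{(t)}$ and $\pi=\pi^{(t)}$. Adding a small $\varepsilon$ to $x_{i,s,a}$
changes only $\pi_i(\cdot|s)$, which becomes
$(\pi_i(\cdot|s)+\delta\mathbf 1_a)/(1+\delta)$ with
$\delta=2\varepsilon x_{i,s,a}+\varepsilon^2$. For this new policy $\sigma$, the
right side of \eqref{eq:pd} is $\frac{\delta}{1+\delta}A_i^\pi(s,a)$ at $s$ and
zero at every other state. Multiply by $G^\sigma$, use \eqref{eq:potential}, and
let $\varepsilon\to0$ to obtain
\[
\Big|\frac{\partial g}{\partial x_{i,s,a}}(x)\Big|
\le\frac{2|\cS|}{1-\gamma}\,\big|x_{i,s,a}A_i^\pi(s,a)\big|,
\qquad\text{so}\qquad
\|\nabla g(x^{(t)})\|_2\le\frac{2|\cS|}{1-\gamma}\,v_t .
\]

Let $d_t=\ell-f(\pi^{(t)})\ge0$. If some $d_t$ is zero, then by \eqref{eq:two}
the sequence $v_t$ vanishes from that time on. Otherwise \eqref{eq:loj} gives
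$\alpha\in(0,1)$ and $C'>0$ with $0<d_t^\alpha\le C'v_t$ for all large $t$. For
these $t$, concavity of $z\mapsto z^{1-\alpha}$ and \eqref{eq:two} yield
\[
d_t^{1-\alpha}-d_{t+1}^{1-\alpha}
\ge(1-\alpha)\,\frac{d_t-d_{t+1}}{d_t^\alpha}
\ge\frac{(1-\alpha)c}{C'}\,v_t ,
\]
and the left side telescopes. In both cases $\sum_tv_t<\infty$, so $\pi^{(t)}$ is
a Cauchy sequence by \eqref{eq:two}.
\end{proof}

It remains to identify the limit.

\begin{lemma}[The limit is an equilibrium]\label{lem:nash}
If $\pi^{(t)}\to\pi^*$, then $\pi^*$ is an equilibrium policy.
\end{lemma}

\begin{proof}
Suppose that $A_i^{\pi^*}(s,a)>0$ for some $i,s,a$. Advantages have mean zero, so
some action $b$ has $\pi_i^*(b|s)>0$ and $A_i^{\pi^*}(s,b)\le0$. Step $t$
multiplies the positive ratio $\pi_i^{(t)}(a|s)/\pi_i^{(t)}(b|s)$ by
$\exp\big(\beta A_i^{\pi^{(t)}}(s,a)-\beta A_i^{\pi^{(t)}}(s,b)\big)$. These
factors converge to a number greater than $1$, so the ratio tends to infinity.
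This contradicts $\pi_i^*(b|s)>0$. Hence all advantages at $\pi^*$ are
nonpositive. For any $\sigma=(\sigma_i,\pi^*_{-i})$, multiplying \eqref{eq:pd} by
the nonnegative matrix $G^\sigma$ now gives $V_i^\sigma\le V_i^{\pi^*}$.
\end{proof}

Lemmas~\ref{lem:converge} and~\ref{lem:nash} together prove
Theorem~\ref{thm:main}.

\section{Conclusion}

Last-iterate convergence of INPG rests on a Bellman identity for the potential
and one convexity inequality at each state. The proof has two further
consequences.

First, Lemma~\ref{lem:reward} exhibits the potential
$\sigma\mapsto\Phi^\sigma-\Phi^\pi$ as the value function of the stage reward
$B$. So Definition~\ref{def:mpg} and the stage-potential definition of
\cite[Definition~2]{ZMDSL} describe the same games. This uses the fact that both
definitions impose the potential property at every starting state.

Second, the number of agents enters the stepsize only through the bound
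$|B|\le K$. If $\Phi$ is the value function of a stage potential $\phi$ with
values in an interval of length $R>0$, then
\[
B(s,\ba)=\phi(s,\ba)+\gamma\sum_{s'}P(s'|s,\ba)\Phi^\pi(s')-\Phi^\pi(s),
\]
and we may take $K=R/(1-\gamma)$. The same proof then gives convergence for all
$0<\eta<(1-\gamma)^2/R$, however many agents there are. This contains the
stepsize ranges of \cite{ZMDSL,SLZKS}, which shrink like $1/n$ and $1/\sqrt n$.
It answers the question of \cite{ZMDSL} on isolated fixed points in the case of
natural gradient play. We have not addressed rates of convergence or estimated
advantages.

\begin{thebibliography}{99}

\bibitem{AMA}
P.-A. Absil, R.~Mahony, and B.~Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM Journal on Optimization}, 16(2):531--547, 2005.

\bibitem{AKLM}
A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan.
On the theory of policy gradient methods: Optimality, approximation, and
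distribution shift.
\emph{Journal of Machine Learning Research}, 22(98):1--76, 2021.

\bibitem{Akin}
E.~Akin.
\emph{The Geometry of Population Genetics}.
Lecture Notes in Biomathematics 31, Springer, 1979.

\bibitem{ABH}
P.~Alatur, A.~Barakat, and N.~He.
Independent policy mirror descent for Markov potential games: Scaling to large
number of players.
arXiv:2408.08075, 2024.

\bibitem{BE}
L.~E. Baum and J.~A. Eagon.
An inequality with applications to statistical estimation for probabilistic
functions of Markov processes and to a model for ecology.
\emph{Bulletin of the American Mathematical Society}, 73:360--363, 1967.

\bibitem{BPSW}
L.~E. Baum, T.~Petrie, G.~Soules, and N.~Weiss.
A maximization technique occurring in the statistical analysis of probabilistic
functions of Markov chains.
\emph{Annals of Mathematical Statistics}, 41(1):164--171, 1970.

\bibitem{Benaim}
M.~Bena\"im.
On gradient like properties of population games, learning models and self
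reinforced processes.
arXiv:1409.4091, 2014.

\bibitem{CCC}
S.~Cen, F.~Chen, and Y.~Chi.
Independent natural policy gradient methods for potential games: Finite-time
global convergence with entropy regularization.
arXiv:2204.05466, 2022.

\bibitem{CFS}
H.~Chen, J.~Fan, and A.~M.-C. So.
A unified framework for iterate convergence of Bregman proximal methods.
arXiv:2608.05536, 2026.

\bibitem{FMOP}
R.~Fox, S.~McAleer, W.~Overman, and I.~Panageas.
Independent natural policy gradient always converges in Markov potential games.
In \emph{AISTATS}, 2022. Numbering follows arXiv:2110.10614.

\bibitem{HCM}
A.~H\'eliou, J.~Cohen, and P.~Mertikopoulos.
Learning with bandit feedback in potential games.
In \emph{NeurIPS}, 2017.

\bibitem{KL}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{ICML}, 2002.

\bibitem{LOPP}
S.~Leonardos, W.~Overman, I.~Panageas, and G.~Piliouras.
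Global convergence of multi-agent policy gradient in Markov potential games.
In \emph{ICLR}, 2022. arXiv:2106.01969.

\bibitem{Loj}
S.~{\L}ojasiewicz.
\emph{Ensembles semi-analytiques}.
Institut des Hautes \'Etudes Scientifiques, 1965.

\bibitem{PPP}
G.~Palaiopanos, I.~Panageas, and G.~Piliouras.
Multiplicative weights update with constant step-size in congestion games:
Convergence, limit cycles and chaos.
In \emph{NeurIPS}, 2017. arXiv:1703.01138.

\bibitem{SLZKS}
Y.~Sun, T.~Liu, R.~Zhou, P.~R. Kumar, and S.~Shahrampour.
Provably fast convergence of independent natural policy gradient for Markov
potential games.
In \emph{NeurIPS}, 2023. arXiv:2310.09727.

\bibitem{ZMDSL}
R.~Zhang, J.~Mei, B.~Dai, D.~Schuurmans, and N.~Li.
On the global convergence rates of decentralized softmax gradient play in Markov
potential games.
In \emph{NeurIPS}, 2022. arXiv:2202.00872.

\end{thebibliography}

\end{document}
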